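# Sample Complexity of Robust Markov Decision Processes without Duality: A Coupling Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sample complexity theorem of Yang, Zhang and Zhang for robust Markov Decision Processes (MDPs) with a generative model. One argument covers $L_1$, $\chi^2$ and KL uncertainty sets, under both the $(s,a)$- and $s$-rectangular assumptions. It uses no dual formula, covering number or robust Bellman operator. For an $f$-divergence, we take a Markov kernel that carries one center to the other and apply it to the adversary's distribution. The result is feasible by the data processing inequality. We recover the original bounds with their constants, and remove the blow-up at small radius. We also show that the printed $L_1$ and KL statements need qualifications that are implicit in their original proofs.

## 1 Introduction

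In Reinforcement Learning (RL), a policy is often trained in one environment and used in a slightly different one. Robust MDPs [2, 3, 4] allow for this by judging a policy on its worst performance over a ball of transition kernels. The center of the ball is usually unknown. The natural remedy is to estimate it from samples and solve the robust MDP around the estimate.

Yang, Zhang and Zhang [1, Theorems 3.1 and 3.2] proved that polynomially many samples suffice for this procedure, for three divergences and two kinds of rectangularity. They treat the six cases one at a time. In each case they compute a dual problem, confine its variables to a bounded set, prove concentration of the dual objective, and take union bounds over value functions and policies.

This raises a question: can the true and estimated uncertainty sets be compared directly? We show that they can. Every kernel in either set is close in total variation to a kernel in the other, and the theorem then follows from the simulation lemma for ordinary MDPs.

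### 1.1 Contributions

Let $S$ and $A$ be the numbers of states and actions, $\gamma$ the discount factor, $\rho$ the radius, and $\underline p$ the least positive transition probability. Put $C=\sqrt{1+\rho}$. Our main points are these.

(a) All six cases follow from one scalar Chernoff bound and one elementary lemma about moving the center of a ball (Theorem 3.1).

(b) The resulting bounds, summarized in Table 1, imply those of [1] with the same constants and logarithms (Corollary 3.1).

(c) Read literally, the $L_1$ and KL statements of [1] can fail when a rare transition is never sampled (Proposition 3.1). We prove them under the conventions that the proofs in [1] use, and for KL in a wider range.

| Set | $(s,a)$-rect., [1] | $(s,a)$-rect., here | $s$-rect., [1] | $s$-rect., here |
|---|---|---|---|---|
| $L_1$ | $S^2A\frac{(2+\rho)^2}{\rho^2}$ | $S^2A$ | $S^2A^2\frac{(2+\rho)^2}{\rho^2}$ | $S^2A$ |
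| $\chi^2$ | $S^2A\frac{C^4}{(C-1)^2}$ | $S^2A(1+\rho)$ | $S^2A^3\frac{C^4}{(C-1)^2}$ | $S^2A(1+A\rho)$ |
| KL | $\frac{S^2A}{\rho^2\underline p^2}$ | $\frac{SA}{\underline p}$ | $\frac{S^2A^2}{\rho^2\underline p^2}$ | $\frac{SA}{\underline p}$ |

*Table 1. Total samples sufficient for an $\varepsilon$-optimal policy, omitting logarithms and the common factor $\varepsilon^{-2}(1-\gamma)^{-4}$.*

The lower bounds and central limit theorems of [1] are separate results, which we do not revisit.

### 1.2 Related Work

We review earlier work on robust MDPs, and then the sources of our tools.

**Robust MDPs.** Panaganti and Kalathil [5] obtained our $(s,a)$-rectangular rates for $L_1$ and $\chi^2$ balls, using dual forms and covering numbers.

The closest work is that of Li, Wang and Si [6]. They obtained the rate $SA/\underline p$ for $s$-rectangular KL and Cressie–Read balls. They already avoid nets by working on an event where all transition probabilities are well estimated, and we do the same. They then derive a dual formula for each family and analyze its sensitivity to the center. Our coupling replaces both of these steps, for every $f$-divergence at once. It also gives the $\chi^2$ bound of [1], which, unlike that of [6], does not depend on $\underline p$. Lu, Chen and Si [7] prove related perturbation bounds for average-reward problems.

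Sharper rates than ours are known in several cases [8, 9, 10]. Those proofs combine duality with finer variance arguments.

**Distributionally Robust Optimization.** Pichler and Xu [11] bound the Hausdorff distance between two balls of equal radius in a $\zeta$-metric, such as total variation, by the distance between their centers. Lemma 2.2(a) is a case of their result. The $\chi^2$ and KL divergences have no triangle inequality, and Lemma 2.2(b) is our substitute. It combines the classical maximal coupling [12] with the data processing inequality [13]. Lacker [14] relates data processing to law-invariant risk measures. We do not know of an earlier use of this combination to bound the sample complexity of robust MDPs.

**Non-robust MDPs.** Lemma 2.1 is the standard simulation lemma, which goes back to Kearns and Singh [15]. The only result we use without proof is the binomial Chernoff–Hoeffding bound [16].

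## 2 Preliminaries

**Markov Decision Processes.** Fix finite sets $\mathcal S$ and $\mathcal A$, a reward $R:\mathcal S\times\mathcal A\to[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Write $\Delta(\mathcal S)$ for the distributions on $\mathcal S$. A transition kernel $Q$ has rows $Q_{s,a}\in\Delta(\mathcal S)$. Policies are stationary and may be randomized. The value of $\pi$ under $Q$ is
$$V_Q^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big],$$
and $V_Q^\pi(\mu)$ is its average under $\mu$. We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1=\sum_x(p(x)-p'(x))_+$.

**Lemma 2.1.** *If $\mathrm{TV}(Q_{s,a},Q'_{s,a})\le\eta$ for all $(s,a)$, then $\|V_Q^\pi-V_{Q'}^\pi\|_\infty\le\gamma\eta/(1-\gamma)^2$ for every $\pi$.*

**Uncertainty sets.** For convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let
$$D_f(q\|p)=\sum_{x:\,p(x)>0}p(x)\,f\Big(\frac{q(x)}{p(x)}\Big)\quad\text{if } q\ll p,$$
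and let $D_f(q\|p)=\infty$ otherwise. The choices $f(t)=(t-1)^2$ and $f(t)=t\log t$ give the $\chi^2$ and KL divergences.

Below, $D(q\|p)$ is either some $D_f(q\|p)$ or the $L_1$ distance $\|q-p\|_1$. The choice $f(t)=|t-1|$ gives the $L_1$ distance with the extra constraint $q\ll p$, which we call *support-restricted* $L_1$. The uncertainty set with center $P$ and radius $\rho>0$ is one of
$$\mathcal U(P)=\{Q:\ D(Q_{s,a}\|P_{s,a})\le\rho\ \text{ for all } s,a\}\qquad((s,a)\text{-rectangular}),$$
$$\mathcal U(P)=\Big\{Q:\ \sum_aD(Q_{s,a}\|P_{s,a})\le A\rho\ \text{ for all } s\Big\}\qquad(s\text{-rectangular}).$$
Put $m=1$ in the first case and $m=A$ in the second. Since $D\ge0$, every row of a kernel in $\mathcal U(P)$ has divergence at most $m\rho$.

**Performance gap.** Let $P^*$ be the true center and $\widehat P$ its estimate. Define
$$V_r^\pi(\mu)=\inf_{Q\in\mathcal U(P^*)}V_Q^\pi(\mu),\qquad \widehat V_r^\pi(\mu)=\inf_{Q\in\mathcal U(\widehat P)}V_Q^\pi(\mu).$$
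For any maximizer $\widehat\pi$ of $\widehat V_r^\pi(\mu)$, we wish to bound
$$\mathrm{Gap}=\max_\pi V_r^\pi(\mu)-V_r^{\widehat\pi}(\mu).$$

**Moving the center.** The next lemma is the key step. When the center moves from $p$ to $p'$, the adversary can follow with a small move and without spending more of its budget.

**Lemma 2.2.** *Let $p,p',q\in\Delta(\mathcal S)$.*

*(a) Some $q'$ on the segment from $q$ to $p'$ satisfies*
$$\|q'-p'\|_1\le\|q-p\|_1,\qquad \mathrm{TV}(q,q')\le\sum_x(p(x)-p'(x))_+.$$

*(b) If $q\ll p$, some $q'\in\Delta(\mathcal S)$ satisfies, for every $f$,*
$$D_f(q'\|p')\le D_f(q\|p),\qquad \mathrm{TV}(q,q')\le\sum_{x:\,p(x)>0}\frac{q(x)}{p(x)}\,(p(x)-p'(x))_+.$$

## 3 Non-asymptotic Results

For each $(s,a)$, a generative model supplies $n$ independent samples from $P^*_{s,a}$. Let $\widehat P_{s,a}$ be their empirical distribution, so that $\widehat P_{s,a}\ll P^*_{s,a}$. Recall that $\underline p$ is the least positive entry of $P^*$. Fix $\delta\in(0,1)$ and put
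$$L=\log\frac{2S^2A}{\delta},\qquad\tau=\sqrt{\frac{2L}{n}}.$$

The argument has three steps, carried out in the appendix.

- Each entry of $\widehat P$ is close to the corresponding entry of $P^*$ (Lemma 3.1).
- Hence each kernel in either uncertainty set is close to a kernel in the other (Lemma 2.2).
- Hence the robust values of all policies are close (Lemma 2.1).

Only the first step involves the randomness of the sample.

**Lemma 3.1.** *With probability at least $1-\delta$, for all $s,a,x$,*
$$|\widehat P_{s,a}(x)-P^*_{s,a}(x)|\le\tau\sqrt{\max\{\widehat P_{s,a}(x),P^*_{s,a}(x)\}}.\tag{1}$$

### 3.1 Results with the $(s,a)$- and $s$-rectangular assumptions

**Theorem 3.1.** *Let $n\ge1$ and $\rho>0$, and make either rectangularity assumption. Put*

*(a) $\kappa=S$ for $L_1$ balls;*

*(b) $\kappa=S(1+m\rho)$ for $\chi^2$ balls;*

*(c) $\kappa=1/\underline p$ for KL balls, or for the balls of any $f$-divergence.*

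*On the event (1), and hence with probability at least $1-\delta$,*
$$\mathrm{Gap}\le2\sup_\pi\big|V_r^\pi(\mu)-\widehat V_r^\pi(\mu)\big|\le\frac{2\gamma}{(1-\gamma)^2}\min\Big\{1,\sqrt{\frac{2\kappa L}{n}}\Big\}.$$

### 3.2 The original bounds

The six bounds of [1, Theorems 3.1 and 3.2] have the form
$$\mathrm{Gap}\le\frac{2\gamma B}{(1-\gamma)^2\sqrt n},\tag{2}$$
with $B$ as in Table 2.

| Case | $B$ | $\ell$ |
|---|---|---|
| $L_1$, $(s,a)$ | $\frac{2+\rho}{\rho}\sqrt{S/2}\,(2+\sqrt\ell)$ | $\log\frac{4SA^2(1+2(2+\rho)\sqrt{2n})^2}{\delta(2+\rho)}$ |
| $\chi^2$, $(s,a)$ | $\frac{C^2}{C-1}\sqrt S\,(4+\sqrt{2\ell})$ | $\log\frac{2SA^2(1+(C+3)\sqrt n)^2}{\delta C^2}$ |
| KL, $(s,a)$ | $\frac{2\sqrt S}{\rho\underline p}(1+\sqrt\ell)$ | $\log\frac{2S^2A^2(1+\rho\underline p\sqrt n)}{\delta}$ |
| $L_1$, $s$ | $\frac{2+\rho}{\rho}\sqrt{SA/2}\,(4+\sqrt\ell)$ | $\log\frac{2S(1+2(\rho+4)\sqrt{2n})^3}{\delta}$ |
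| $\chi^2$, $s$ | $\frac{C^2}{C-1}A\sqrt S\,(6+\sqrt{2\ell})$ | $\log\frac{2S(1+8C\sqrt n)^3}{\delta}$ |
| KL, $s$ | $\frac{2\sqrt{SA}}{\rho\underline p}(2+\sqrt{2\ell})$ | $\log\frac{2S^2A(1+4\rho\underline p\sqrt n)}{\delta}$ |

*Table 2. The constants of [1].*

**Corollary 3.1.** *Under either rectangularity assumption, (2) holds with probability at least $1-\delta$:*

*(a) for $L_1$ and $\chi^2$ balls, for all $n$ and $\rho$;*

*(b) for KL balls, for all $n$ when $\rho\le\sqrt{2S/\underline p}$;*

*(c) for KL and support-restricted $L_1$ balls, for all $\rho$ when $n\ge8L/\underline p$.*

### 3.3 Discussion on $\rho$ and the support

The statements printed in [1] include case (c) without a condition on $n$. Their proofs establish less, and Corollary 3.1 covers what they establish.

For $L_1$, the definition in [1] restricts the support. However, the dual formula used there takes the minimum of the value function over all states, for both centers. That is the formula for the ordinary $L_1$ ball, which is covered by (a).

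For KL, the proof uses $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. The available bound on $|x|$ is $\sqrt{L/(n\underline p^2)}$, so this step presumes $n\ge4L/\underline p^2$. That implies the condition in (c) if $\underline p\le1/2$. Otherwise $\underline p=1$ and $\widehat P=P^*$.

Some condition is necessary in both cases.

**Proposition 3.1.** *Without the condition on $n$, Corollary 3.1(c) is false for both kinds of ball, under either rectangularity assumption.*

## 4 Discussion

The proof of Theorem 3.1 never increases the divergence of any row, which is why the two rectangularity assumptions need no separate treatment. It applies equally to non-rectangular sets defined by constraints that remain true when row divergences decrease, such as one budget shared by all states. In the $\chi^2$ case, $m\rho$ is then replaced by the largest divergence allowed in a row.

Our bounds are not minimax optimal in general [8, 9, 10]. It would be interesting to know whether Lemma 2.2 can also replace duality in those sharper analyses.

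## Appendix A. Proofs of Section 2

**Proof of Lemma 2.1.** Write $V=V_Q^\pi$ and $V'=V_{Q'}^\pi$, and let $Q^\pi$ and $Q'^\pi$ be the state transition matrices under $\pi$. Then
$$V-V'=\gamma Q^\pi(V-V')+\gamma(Q^\pi-Q'^\pi)V'.$$
Since $0\le V'\le1/(1-\gamma)$, we get $\|V-V'\|_\infty\le\gamma\|V-V'\|_\infty+\gamma\eta/(1-\gamma)$. Rearrange. ∎

**Proof of Lemma 2.2.** (a) Move from $q$ straight toward $p'$ through $L_1$ distance $\|p-p'\|_1$, stopping if $p'$ is reached. The remaining distance to $p'$ is $(\|q-p'\|_1-\|p-p'\|_1)_+\le\|q-p\|_1$.

(b) If $p=p'$, take $q'=q$. Otherwise define a Markov kernel $K$ on $\mathcal S$ as follows. A point $x$ jumps with probability $(p(x)-p'(x))_+/p(x)$, read as $0$ if $p(x)=0$, and otherwise stays. A point that jumps lands according to the distribution $(p'-p)_+/\mathrm{TV}(p,p')$. Then
$$pK=p-(p-p')_++(p'-p)_+=p'.$$

Take $q'=qK$. The distance $\mathrm{TV}(q,q')$ is at most the probability that a point drawn from $q$ jumps, which is the stated sum. The bound $D_f(qK\|pK)\le D_f(q\|p)$ is the data processing inequality.

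For completeness, we recall its proof. From $q\ll p$ we get $q'\ll p'$. If $p'(y)>0$, then $q'(y)/p'(y)$ is the average of the ratios $q(x)/p(x)$ with weights $p(x)K(x,y)/p'(y)$. Apply Jensen's inequality to $f$, multiply by $p'(y)$, and sum over $y$. ∎

## Appendix B. Proofs of Section 3

### B.1 Main result

**Proof of Lemma 3.1.** Let $u=P^*_{s,a}(x)$ and $\hat u=\widehat P_{s,a}(x)$. If $u\in\{0,1\}$, then $\hat u=u$. Otherwise let
$$k(v)=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}.$$
Since $n\hat u$ is binomial with parameters $n$ and $u$, the Chernoff–Hoeffding bound [16, Theorem 1], applied to both tails, gives $\mathbb P(k(\hat u)>L/n)\le2e^{-L}$.

We have $k(u)=k'(u)=0$ and $k''(v)=1/(v(1-v))\ge1/v$. Taylor's theorem therefore gives $k(\hat u)\ge(\hat u-u)^2/(2\max\{u,\hat u\})$. A union bound over the $S^2A$ entries proves (1). ∎

**Proof of Theorem 3.1.** Assume (1). Let $(P,P')$ be $(P^*,\widehat P)$ in either order, and let $Q\in\mathcal U(P)$. Apply Lemma 2.2 to each triple of rows $(p,p',q)=(P_{s,a},P'_{s,a},Q_{s,a})$, using part (a) for $L_1$ and part (b) for an $f$-divergence. No row divergence increases, so the resulting rows $q'$ form a kernel $Q'\in\mathcal U(P')$.

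Fix a row and let $J=\{x:p(x)>p'(x)\}$. For $x\in J$, (1) says $p(x)-p'(x)\le\tau\sqrt{p(x)}$. We insert this into Lemma 2.2.

(a) By Cauchy–Schwarz,
$$\mathrm{TV}(q,q')\le\tau\sum_{x\in J}\sqrt{p(x)}\le\tau\sqrt S.$$

(b) Here $\sum_{p(x)>0}q(x)^2/p(x)=1+D(q\|p)\le1+m\rho$. By Cauchy–Schwarz,
$$\mathrm{TV}(q,q')\le\tau\sum_{x\in J}\frac{q(x)}{\sqrt{p(x)}}\le\tau\sqrt{S(1+m\rho)}.$$

(c) For $x\in J$, we have $p(x)=\max\{P^*_{s,a}(x),\widehat P_{s,a}(x)\}>0$. Since $\widehat P_{s,a}\ll P^*_{s,a}$, this forces $p(x)\ge P^*_{s,a}(x)\ge\underline p$. Hence
$$\mathrm{TV}(q,q')\le\tau\sum_{x\in J}\frac{q(x)}{\sqrt{p(x)}}\le\frac{\tau}{\sqrt{\underline p}}.$$

In every case $\mathrm{TV}(q,q')\le\min\{1,\tau\sqrt\kappa\}$. Put $b=\gamma(1-\gamma)^{-2}\min\{1,\tau\sqrt\kappa\}$. Lemma 2.1 gives $V_{Q'}^\pi(\mu)\le V_Q^\pi(\mu)+b$ for all $\pi$. Taking the infimum over $Q$, for both orders of the centers, yields $|V_r^\pi(\mu)-\widehat V_r^\pi(\mu)|\le b$.

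Finally, since $\widehat\pi$ maximizes $\widehat V_r^\pi(\mu)$, every $\pi$ satisfies
$$V_r^\pi(\mu)-V_r^{\widehat\pi}(\mu)\le\big(V_r^\pi(\mu)-\widehat V_r^\pi(\mu)\big)+\big(\widehat V_r^{\widehat\pi}(\mu)-V_r^{\widehat\pi}(\mu)\big).$$
This gives the first inequality of the theorem. ∎

### B.2 Comparison with the printed statements

**Proof of Corollary 3.1.** Assume (1). Whenever Theorem 3.1 applies, it suffices to check that $B^2\ge\min\{n,2\kappa L\}$.

(a) For $L_1$ with $\rho\ge2$, both sets contain all kernels and $\mathrm{Gap}=0$. So for $L_1$ we may assume $(2+\rho)/\rho\ge2$. Also $C^2/(C-1)\ge C$.

All four relevant rows of Table 2 have $B^2\ge S$, which settles the case $n\le S$. Suppose $n>S$. In the $(s,a)$-rectangular rows, $\ell\ge\log(2SAn/\delta)\ge L$. In the $s$-rectangular rows, $\ell\ge\log(2Sn/\delta)\ge\log2$, so $A\ell\ge\ell+\log A\ge L$. Thus $m\ell\ge L$ in all four rows, and
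$$B^2\ge2Sm\ell\ge2SL\quad(L_1),\qquad B^2\ge2S(1+\rho)m^2\ell\ge2S(1+m\rho)L\quad(\chi^2).$$

(b) Both KL rows have $\ell\ge L$, so $B^2\ge4SL/(\rho\underline p)^2\ge2L/\underline p$.

(c) Now $\tau\le\sqrt{\underline p}/2$, so (1) gives $\widehat P\ge P^*/2$ entrywise. Corresponding rows of the two centers thus have the same support, and all their positive entries are at least $\underline p/2$.

For support-restricted $L_1$, the segment in Lemma 2.2(a) stays within the common support. The proof of Theorem 3.1(a) therefore applies unchanged, and the computation in (a) gives (2) for $\rho<2$. For $\rho\ge2$ the two uncertainty sets coincide.

For KL, by (b) we may assume $\rho>\sqrt{2S/\underline p}$. Any distribution on the common support has divergence at most $\log(2/\underline p)\le\sqrt{2/\underline p}<\rho$ from either center. So the two sets coincide and $\mathrm{Gap}=0$. This saturation of large KL balls is also used in [10]. ∎

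**Proof of Proposition 3.1.** Take states $\{0,1\}$, $\gamma=1/2$, $\delta=1/4$, and initial state $1$. State $0$ is absorbing with reward $0$. In state $1$, the *safe* action earns $3/4$ and stays. The *risky* action earns $1$, moves to state $0$ with probability $1/(2n)$, and otherwise stays.

With probability $(1-1/(2n))^n\ge1/2$, that move is never sampled. Absolute continuity then gives $\mathcal U(\widehat P)=\{\widehat P\}$, so $\widehat\pi$ takes the risky action in state $1$.

Let $Q$ agree with $P^*$, except that the risky action moves to state $0$ with probability $1/2$. Under either rectangularity assumption, $Q\in\mathcal U(P^*)$ for support-restricted $L_1$ with $\rho=1$, and for KL with $\rho\ge\log(2n)$. The risky policy then has robust value at most $4/3$, while the safe policy has robust value $3/2$. Hence $\mathrm{Gap}\ge1/6$ with probability at least $1/2>\delta$.

But the right side of (2) tends to $0$ as $n\to\infty$ in the $L_1$ case, and as $\rho\to\infty$ with $n$ fixed in the KL case. ∎
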